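# Calibrated to a reference of one's own

Claude

*Autonomous unpublished manuscript*

**Abstract** The reference calibration test of Feinberg and Lambert (2015) cannot be manipulated, but it fails the informed forecaster on a category I set of distributions, determined by a reference that the tester chooses. We let the forecaster choose an i.i.d. reference herself and revise it over time, provided it settles down. The resulting tests are sequential, though not prequential, and pass the informed forecaster for every distribution on binary sequences. If the reference must settle in one of $m\ge2$ intervals, the maxmin probability that an uninformed forecaster passes is exactly $2/(k+1+m/2^k)$, where $k=\lfloor\log_2m\rfloor$. A cross-calibration check brings this probability to $1/(1+\frac12+\dots+\frac1m)$, and no Borel prequential check that always passes the truth brings it lower. If the reference must converge to a point, the maxmin probability is zero. With a cross-calibration check, every uninformed strategy then fails with probability one under some distribution.

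**Keywords** Testing forecasters · Calibration test · Reference distribution

## 1 Introduction

A weather forecaster announces every morning a probability of rain, and a tester wants to know whether she knows the law of the weather. A calibration test sorts her predictions into intervals and compares the average prediction with the frequency of rain in each interval that is used infinitely often. An informed forecaster passes (Dawid 1982). So does an uninformed forecaster who randomizes suitably (Foster and Vohra 1998). We show that this changes once the forecaster must also say *which* interval she will keep using, even if she may change her answer any finite number of times.

Manipulability is not special to calibration. Following Sandroni (2003) and Olszewski and Sandroni (2008), Shmaya (2008) proved it for every Borel test that always passes the truth and is prequential, meaning that it uses only the predictions made along the realization. It persists when the daily predictions cover a long finite horizon (Shmaya 2011). Two main ways around these results are known. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) have the forecaster commit to an entire distribution before any data arrive. Al-Najjar et al. (2010), Stewart (2011) and Sandroni and Shmaya (2014), among others, give up on some true distributions.

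Feinberg and Lambert (2015) take the second way. Their tester fixes a reference distribution, say an i.i.d. 30% chance of rain. The forecaster must come close to the reference infinitely often, and must be calibrated when she does. The distributions on which an informed forecaster fails form a category I set. This set nevertheless contains every other i.i.d. law. It arises because the reference is chosen by the party who knows nothing about the weather.

We ask what happens if the forecaster chooses it. She cannot be made to choose once and for all, since the first week's weather might determine which i.i.d. law follows. So we let her announce a reference probability every morning along with her prediction. In the *interval test* the reference must eventually stay in one of $m$ given intervals. Her predictions must visit that interval infinitely often and be calibrated there. In the *point test* the reference must converge, and the requirements of Feinberg and Lambert are applied to it.

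No announcement is binding in the interval test: changing finitely many of them never changes the verdict. One might therefore expect an uninformed forecaster to produce calibrated predictions, watch where they fall, and adapt her reference. To see how far this goes, take two intervals, low and high. She can always name low, always name high, or name the interval of today's prediction. Her predictions are eventually low, eventually high, or infinitely often both, and in each case two of the three rules succeed. Choosing a rule at random, she passes with probability $2/3$. We show that she cannot guarantee more. With three, four and ten intervals her maxmin probabilities are $4/7$, $1/2$ and $8/21$, and they decay like $2/\log_2m$.

Thus calibration yields non-manipulable tests with no exceptional set of distributions and no commitment in advance. The price is that the tests are not prequential, because the informed forecaster's reference reflects her beliefs about the long run. By Shmaya's theorem, some such departure is unavoidable.

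Our results exhibit a game without a value. That this can happen when one player's actions are unmonitored is known; Example 2.3 of Shmaya (2011) has lower value $1/2$ and upper value $1$. As far as we know, the tests below and their values are new. The proofs adapt several ideas from elsewhere. Keeping track of the most recently used intervals resembles the latest appearance record of Gurevich and Harrington (1982). Trapping a forecaster in her current answer is a probabilistic form of the locking sequences of Blum and Blum (1975). The combinatorial core is a fractional version, for nested sets, of the online hitting problem. Even and Smorodinsky (2014) solved the deterministic problem for intervals, where the competitive ratio is $\lfloor\log_2m\rfloor+1$, and harmonic bounds of the kind we use are familiar from paging (Fiat et al. 1991). Drucker (2013) and Qiao and Valiant (2019) study a different problem in which a forecaster chooses when to be tested, namely predicting the average over one finite window.

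We first show that the informed forecaster always passes. We then compute the value of the interval test, and determine how far an additional prequential test can lower it. We end with the point test and a consequence for the online selection of subsequences.

## 2 Definitions

Let $\Omega=\{0,1\}^{\mathbb N}$ be the set of realizations and $\Delta(\Omega)$ the set of Borel distributions on it. Write $\omega^t$ for the first $t$ outcomes. Write $\mu_t$ for the $\mu$-probability that $\omega_t=1$ given $\omega^{t-1}$, defined arbitrarily after null histories.

In period $t$ the forecaster announces a *prediction* $p_t\in[0,1]$ and a *reference* $r_t\in[0,1]$. A pure strategy specifies $(p_t,r_t)$ as a function of $\omega^{t-1}$. A mixed strategy $\eta$ is a Borel distribution over pure strategies, and the realization is independent of its draw.

A *test* is a Borel set of sequences $(p_t,r_t,\omega_t)_{t\ge1}$, those on which the forecaster passes. Thus $T\cap T'$ requires her to pass both $T$ and $T'$. The *value* of a test is
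$$V(T)=\sup_\eta\ \inf_{\omega\in\Omega}\ \eta(\text{the forecaster passes }T\text{ at }\omega).$$
The test is *manipulable* if $V(T)=1$. It is *prequential* if it ignores the references. A prequential test *passes the truth* if, for every $\mu$, the predictions $p_t=\mu_t$ pass with $\mu$-probability 1.

The forecaster is *calibrated on* a set of periods $S$ if $S$ is finite, or if the average of $\omega_t-p_t$ over $S\cap\{1,\dots,n\}$ tends to zero. We use two known results.

**Calibration theorem** (Dawid 1982). *If $\omega^{t-1}$ determines whether $t\in S$, the predictions $p_t=\mu_t$ are calibrated on $S$ with $\mu$-probability 1.*

**Manipulation theorem** (Shmaya 2008). *Every Borel prequential test that passes the truth has value 1.*

Fix $m\ge2$ and a partition of $[0,1]$ into intervals $I_1,\dots,I_m$ of positive length, listed from left to right. Let $z_i$ be the midpoint of $I_i$, and let $S_i=\{t\mid p_t\in I_i\}$. The forecaster passes the *interval test* $R_m$ if there is an $i$ such that

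1. $r_t\in I_i$ for all large $t$,
2. $S_i$ is infinite, and
3. she is calibrated on $S_i$.

Next fix positive numbers $\epsilon_n\to0$. Let $t_0=0$, and let $t_{n+1}$ be the first $t>t_n$ with $|p_t-r_t|<\epsilon_{n+1}$. We call $t_1,t_2,\dots$ the *tested periods*. There are infinitely many of them exactly when $\liminf|p_t-r_t|=0$. The forecaster passes the *point test* $R_\infty$ if $r_t$ converges, there are infinitely many tested periods, and she is calibrated on them. If the tester fixes $r_t$ at a constant, this is the test of Feinberg and Lambert with an i.i.d. reference.

Finally, for $\nu\in\Delta(\Omega)$, the test $C_\nu$ requires calibration on each of the sets
$$\{t\mid p_t-\nu_t>1/j\},\qquad\{t\mid p_t-\nu_t<-1/j\},\qquad j=1,2,\dots$$
This is a form of cross-calibration (Feinberg and Stewart 2008). It is prequential and passes the truth.

## 3 Results

We begin by showing that the choice of reference removes the exceptional set.

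**Proposition 1** *Let $R$ be $R_m$ or $R_\infty$, and let $T$ be a prequential test that passes the truth. For every $\mu\in\Delta(\Omega)$ there is a pure strategy with $p_t=\mu_t$ that passes $R\cap T$ with $\mu$-probability 1.*

*Proof* For $R_\infty$, let $L=\limsup_t\mu_t$ and $r_t=E_\mu[L\mid\omega^{t-1}]$. By martingale convergence $r_t\to L$ almost surely, so $\liminf|p_t-r_t|=0$.

For $R_m$, let $N$ be the largest $i$ such that $\mu_t\in I_i$ infinitely often. Let $r_t=z_i$, where $i$ maximizes $\mu(N=i\mid\omega^{t-1})$. By Lévy's zero–one law, almost surely $r_t=z_N$ for all large $t$.

In both cases the calibration theorem supplies the remaining requirement. □

Next we compute what an uninformed forecaster can achieve in the interval test.

**Proposition 2** *Let $k=\lfloor\log_2m\rfloor$. Whatever the lengths of the intervals,*
$$V(R_m)=\frac{2}{k+1+m/2^k}.$$
*The value is the same if the forecaster must also be calibrated on every $S_j$.*

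*Proof* We reduce the problem to a guessing game on the alphabet $M=\{1,\dots,m\}$. The game has two versions, the second of which is needed for Proposition 3. Let $\ell$ be the function on $(0,\infty)$ that equals $\log_2$ at the integer powers of 2 and is linear between them. Note that $\ell(2\rho)=\ell(\rho)+1$.

- In the *segment game*, $\mathcal K$ is the family of nonempty sets of consecutive letters, and $c(n)=1+\ell(n)/2$.
- In the *subset game*, $\mathcal K$ is the family of all nonempty sets of letters, and $c(n)=H_n=1+\frac12+\dots+\frac1n$.

In both games $c$ is increasing and $c(1)=1$. In the segment game, $1/c(m)$ is the value claimed in the proposition.

For $x\in M^{\mathbb N}$, call a letter *recurrent* if it occurs infinitely often. Let $K(x)$ be the smallest member of $\mathcal K$ containing all recurrent letters. A sequence of guesses $g_t\in M$ *wins at $x$* if it is eventually constant, with a value in $K(x)$.

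**Lemma 1** *In each of the two games the following hold.*

*(a) There is a lottery over finitely many rules, each computing $g_t$ from $x_1,\dots,x_t$, that wins at every $x$ with probability at least $1/c(m)$.*

*(b) Let $\theta$ be a random element, and let each guess $g_t(\theta,x)$ be measurable in $\theta$ and continuous in $x$. Then $\inf_x\Pr(\text{the guesses win at }x)\le1/c(m)$.*

*Proof (Lemma 1)* We first establish two properties of $\mathcal K$.

**(A)** There are probability vectors $w_K$ on the sets $K\in\mathcal K$ such that, whenever $K'\subset K$ are in $\mathcal K$,
$$w_{K'}\ge w_K\ \text{ on }K',\qquad w_K(K\setminus K')\le c(|K|)-c(|K'|).$$

In the subset game take $w_K$ uniform. In the segment game let $f=\ell'/2$, a nonincreasing function. For $K=\{a+1,\dots,b\}$ put
$$w_K(i)=\int_{i-1}^{i}f\big(\max\{y-a,\,b-y\}\big)\,dy .$$
With $n=|K|$, the total weight is $2\int_{n/2}^nf=\ell(n)-\ell(n/2)=1$. Shrinking $K$ can only lower the maximum in the integrand, which gives the first inequality.

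For the second inequality, pass from $K$ to $K'$ by deleting one letter at a time while staying in $\mathcal K$. A letter deleted from a set of size $n$ has weight $c(n)-c(n-1)$ in that set. Indeed, its weight is $1/n$ in the subset game. In the segment game it is an end letter, of weight $\int_{n-1}^nf$. By the first inequality its weight in $K$ is no larger. Summing over the deleted letters proves (A).

**(B)** For every $K\in\mathcal K$ with $|K|\ge2$ and every nonnegative vector $\pi$, there is $K'\subsetneq K$ in $\mathcal K$ with
$$\pi(K\setminus K')\ge\pi(K)\,\big(c(|K|)-c(|K'|)\big).$$

In the subset game delete the heaviest letter. In the segment game split $K$ into segments of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, where $n=|K|$. Since $\ell$ is linear between consecutive positive integers,
$$2c(n)-c(\lfloor n/2\rfloor)-c(\lceil n/2\rceil)=1.$$
Summed over the two choices of $K'$, both sides of the desired inequality therefore equal $\pi(K)$. Hence one of the choices satisfies it.

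*Part (a).* Write $[x_s,\dots,x_t]$ for the smallest member of $\mathcal K$ containing these letters. In period $t$, list the distinct sets among
$$M\supseteq[x_1,\dots,x_t]\supseteq[x_2,\dots,x_t]\supseteq\dots\supseteq[x_t]$$
as a chain $K_0\supsetneq K_1\supsetneq\cdots$. For each $j$ and each $i\in K_j$, form a half-open interval with label $i$ and length $w_{K_j}(i)-w_{K_{j-1}}(i)$, where $w_{K_{-1}}=0$. Lay these intervals end to end from 0, in lexicographic order of $(j,i)$.

The intervals with $j=0$ have total length 1. For each $j\ge1$ the total length is $w_{K_{j-1}}(K_{j-1}\setminus K_j)$. By (A), all the intervals fit in $[0,c(m))$.

Draw $U$ uniformly from $[0,c(m))$, once and for all. In period $t$ guess the label of the interval containing $U$, and guess 1 if there is none. There are finitely many chains, so $U$ selects among finitely many rules.

Fix $x$, and choose $s$ such that only recurrent letters occur from period $s$ on. For large $t$, the sets $[x_1,\dots,x_t],\dots,[x_s,\dots,x_t]$ no longer depend on $t$, and the last one is $K(x)$. So the chain eventually begins with a fixed list $K_0,\dots,K_l=K(x)$, and the intervals with $j\le l$ stop moving. Among them, those with labels in $K(x)$ have total length $w_{K(x)}(K(x))=1$. The guesses win whenever $U$ lies in one of these.

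*Part (b).* Let $v$ be the infimum and fix $\delta>0$. Define
$$\psi_{i,n}(x)=\Pr(g_t(\theta,x)=i\text{ for all }t\ge n),\qquad\pi_x(i)=\sup_n\psi_{i,n}(x).$$
Thus $\pi_x(i)$ is the probability that the guesses settle on $i$. For each $\theta$, the condition defining $\psi_{i,n}$ is closed in $x$. By Fatou's lemma, $\psi_{i,n}$ is upper semicontinuous. Recall that, by Baire's theorem, countably many semicontinuous functions on a nonempty compact metric space have a common point of continuity.

For a finite word $u$ and $K\in\mathcal K$, let $X(u,K)$ be the compact set of sequences that begin with $u$ and continue in $K$. Start with $u$ empty and $K=M$, and repeat the following step while $|K|\ge2$.

Choose $x\in X(u,K)$ at which the restrictions of all the $\psi_{i,n}$ to $X(u,K)$ are continuous. There is then an initial segment $u'$ of $x$, extending $u$, such that
$$\pi_y(i)\ge\pi_x(i)-\delta\qquad\text{for all }i\in M\text{ and all }y\in X(u',K).$$
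Since $K(x)\subseteq K$, we have $\pi_x(K)\ge v$. By (B) there is $K'\subsetneq K$ such that every $y\in X(u',K')$ satisfies
$$\pi_y(K\setminus K')\ge v\big(c(|K|)-c(|K'|)\big)-\delta|K\setminus K'|.\tag{1}$$
Replace $(u,K)$ by $(u',K')$.

The sets $X(u,K)$ decrease. When $K$ is a singleton, $X(u,K)$ consists of one sequence $y$. It satisfies (1) for every step, and $\pi_y(K)\ge v$. Adding these inequalities gives $1\ge\pi_y(M)\ge v\,c(m)-m\delta$. Let $\delta\to0$. □

We return to the proposition, using the segment game.

*Upper bound.* Fix $\eta$. Let $\theta$ consist of a pure strategy drawn from $\eta$ and of independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. Given probabilities $y=(y_t)$, set
$$\omega_t=\mathbf 1\{U_t<y_t\}.\tag{2}$$
The outcomes are independent with means $y_t$. Denote their law by $\mu^y$.

For $x\in M^{\mathbb N}$ take $y_t=z_{x_t}$, and let $g_t(\theta,x)$ be the index of the interval containing $r_t$. This guess depends on finitely many letters of $x$, so it is continuous.

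Fix $x$. By the calibration theorem, applied conditionally on the pure strategy, almost surely the average of $\omega_t-z_{x_t}$ tends to zero on every infinite $S_i$. If the forecaster passes with interval $i$, the average of $p_t-z_{x_t}$ on $S_i$ must then tend to zero. Suppose $i>\max K(x)$. For all large $t\in S_i$, the difference $p_t-z_{x_t}$ is at least half the length of the shortest interval, a contradiction. The case $i<\min K(x)$ is symmetric.

So, almost surely, the guesses win at $x$ whenever the forecaster passes. The probability that she passes under $\mu^y$ is at least her worst-case probability over realizations. Lemma 1(b) gives $V(R_m)\le1/c(m)$.

*Lower bound.* The forecaster privately generates auxiliary predictions $q_t$, in a way specified below. Let $x_t$ be the index of the interval containing $q_t$. She independently draws a rule from the lottery of Lemma 1(a), and announces $r_t=z_{g_t}$. With $D_t=\sum_{s\le t}(p_s-q_s)$ and $D_0=0$, she predicts
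$$p_t=\begin{cases}r_t&\text{if }|D_{t-1}+r_t-q_t|\le1,\\ q_t&\text{otherwise.}\end{cases}\tag{3}$$
In the first case we call period $t$ *diverted*. By induction $|D_t|\le1$.

For each rule, $q_1,\dots,q_t$ determine whether $t\in S_j$. Consider the prequential test requiring $q$ to be calibrated on every set $S_j$ produced by every rule. It passes the truth. By the manipulation theorem, for any $\delta>0$ she can generate $q$ so as to pass it with probability at least $1-\delta$ at every realization. With probability at least $(1-\delta)/c(m)$, then, $q$ passes this test and the guesses settle on some $i\in K(x)$. We show that she passes in this event.

Suppose $S_i$ is finite. Eventually no period is diverted, so $p_t=q_t\notin I_i$ and $D_t$ is a constant $D$. Thus $i$ is not recurrent. Since $i\in K(x)$, there are recurrent letters on both sides of $i$, and $z_i-q_t$ takes both signs infinitely often. But a late period with $D\,(z_i-q_t)\le0$ is diverted, a contradiction. Hence $S_i$ is infinite.

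All but finitely many diverted periods lie in $S_i$, and $p_t=q_t$ in the periods that are not diverted. Since $D_t$ is bounded, the partial sums of $p_t-q_t$ over each $S_j$ are bounded. The calibration of $q$ on $S_j$ therefore carries over to $p$. She passes $R_m$ and is calibrated on every $S_j$. □

The tester may add further checks of the predictions. Proposition 1 shows that this costs the informed forecaster nothing. The next result gives the most that it can accomplish.

**Proposition 3** *For every prequential test $T$ that passes the truth, $V(R_m\cap T)\ge1/H_m$. There is $\nu\in\Delta(\Omega)$ such that $V(R_m\cap C_\nu)=1/H_m$.*

*Proof* We use the subset game. The test requiring $T$ together with calibration on every $S_j$ is prequential and passes the truth. Let the forecaster choose predictions that pass it with probability at least $1-\delta$ at every realization. Let $x_t$ be the index of the interval containing $p_t$, and let $r_t=z_{g_t}$ with $g_t$ from Lemma 1(a). When the guesses win, they settle on an $i$ with $S_i$ infinite. She thus passes with probability at least $(1-\delta)/H_m$.

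For the second claim, we let Nature signal its next probability through the current outcomes.

**Lemma 2** *Let $A_1,A_2,\dots$ be nonempty finite subsets of $(0,1)$. There are a partition of the periods into consecutive finite blocks, a distribution $\nu$, and functions $y_t:\prod_nA_n\to(0,1)$, each depending on two coordinates, with the following property. Let $n(t)$ be the index of the block containing $t$. For every $a\in\prod_nA_n$ and every $\eta$, with $(\eta,\mu^{y(a)})$-probability 1, a forecaster who passes $C_\nu$ satisfies $p_t-a_{n(t)}\to0$.*

*Proof (Lemma 2)* Choose injective maps $\gamma_n:A_n\times A_{n+1}\to(0,1)$ with $|\gamma_n(b,b')-b|<1/n$. For $t$ in block $n$ let $y_t(a)=\gamma_n(a_n,a_{n+1})$. By the law of large numbers, we can make block $n$ so long that its frequency of ones identifies $(a_n,a_{n+1})$ with error probability at most $2^{-n}$, whatever $a$ is. In block $n+1$, let $\nu_t$ be the estimate of $a_{n+1}$ obtained from block $n$. In block 1 let $\nu_t=1/2$.

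By the Borel–Cantelli lemma, almost surely $\nu_t=a_{n(t)}$ for all large $t$. In particular $\nu_t-y_t(a)\to0$. By the calibration theorem, the average of $\omega_t-\nu_t$ then tends to zero almost surely on each infinite set checked by $C_\nu$. On such a set the average of $p_t-\nu_t$ is bounded away from zero, so the forecaster is not calibrated on it. If she passes, all these sets are finite, and hence $p_t-\nu_t\to0$. □

Apply Lemma 2 with $A_n=\{z_1,\dots,z_m\}$. For $x\in M^{\mathbb N}$ put $a_n=z_{x_n}$, and generate the outcomes by (2) with $y=y(a)$. Let $g_t$ be the index of the interval containing $r_t$, which is continuous in $x$.

Midpoints are interior to their intervals. Hence, almost surely, a forecaster who passes $C_\nu$ has $p_t\in I_{x_{n(t)}}$ for all large $t$. If she also passes $R_m$ with interval $i$, then $i$ is recurrent in $x$ and the guesses win. Lemma 1(b) gives $V(R_m\cap C_\nu)\le1/H_m$. □

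We turn to the point test. Part (b) below has the same strength against the uninformed forecaster as Proposition 3 of Feinberg and Lambert (2015), now with no exceptional set for the informed one.

**Proposition 4** *(a) $V(R_\infty)=0$. However, some mixed strategy passes $R_\infty$ with positive probability at every realization.*

*(b) There is $\nu\in\Delta(\Omega)$ such that every mixed strategy $\eta$ fails $R_\infty\cap C_\nu$ with $(\eta,\mu)$-probability 1 for uncountably many distributions $\mu$.*

*Proof of (a)* Fix $\eta$ and any $m\ge2$, and use the segment game. For $x\in M^{\mathbb N}$ generate the outcomes by (2) with $y_t=z_{x_t}$. Add to $\theta$ independent cut points $\kappa_i$, uniform on $(z_i,z_{i+1})$ for $i<m$. Let $g_t=1+|\{i\mid\kappa_i<r_t\}|$.

Fix $x$ and suppose the forecaster passes, with $r_t\to r$. The cut points are independent of her announcements, so almost surely $r$ is not one of them, and $g_t$ is eventually constant. On the tested periods $p_t\to r$. There the average of $\omega_t-p_t$ tends to zero, and almost surely so does the average of $\omega_t-z_{x_t}$. Therefore
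$$z_{\min K(x)}\le r\le z_{\max K(x)},$$
and the guesses win. By Lemma 1(b), $V(R_\infty)\le2/(2+\ell(m))$. Let $m\to\infty$.

For the second claim, consider countably many plans based on auxiliary predictions $q_t$. The first plan announces $p_t=r_t=q_t$. For each rational $\rho\in(0,1)$, another plan announces $r_t=\rho$ and predicts by (3). By the manipulation theorem, $q$ can be generated so that at every realization, with probability at least $1/2$, it is calibrated on the tested periods of all these plans. Consider this event.

If $q_t$ converges, the first plan passes. Otherwise take a rational $\rho$ strictly between $\liminf q_t$ and $\limsup q_t$. As in Proposition 2, its plan diverts infinitely many periods. Every diverted period is tested, so the partial sums of $p_t-q_t$ over the tested periods are bounded, and this plan passes. A lottery giving positive weight to every plan thus passes with positive probability at every realization.

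*Proof of (b)* We need to know that a cluster point cannot be found by randomized guessing in the limit. In computability theory this is the weak Bolzano–Weierstrass, or cohesiveness, problem, which is known to have no probabilistic solution (see Kreuzer 2011; Brattka et al. 2017). We claim no novelty for that fact, and give a direct proof of the non-effective form we need.

Let $Z=\{0,1\}^{\mathbb N}$. Let $Z_n\subset Z$ be the finite set of points that vanish after coordinate $n$.

**Lemma 3** *For $x\in\prod_nZ_n$, let each $g_t(\theta,x)\in Z$ be measurable in $\theta$ and continuous in $x$. There is an $x$ such that, with probability 1, the sequence $g_t(\theta,x)$ does not converge to a cluster point of $(x_n)$.*

*Proof (Lemma 3)* A *pattern* $\sigma$ assigns bits to finitely many coordinates. Let $F_\sigma(x)$ be the event that, at some assigned coordinate, $g_t$ differs from $\sigma$ for all large $t$. Its probability is $\phi_\sigma(x)=\sup_n\psi_{\sigma,n}(x)$, where $\psi_{\sigma,n}$ is defined by replacing "all large $t$" with "all $t\ge n$". As in Lemma 1, each $\psi_{\sigma,n}$ is upper semicontinuous. Enumerate these countably many functions.

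For a finite word $u$, let $X(u,\sigma)$ be the set of $x$ that begin with $u$ and whose later terms $x_n$ agree with $\sigma$ at all assigned coordinates $j\le n$. This set is nonempty and compact. Put
$$W(u,\sigma)=\inf_{x\in X(u,\sigma)}\phi_\sigma(x).$$
Extending $\sigma$, or lengthening $u$ along a member of $X(u,\sigma)$, shrinks the set and does not decrease $W$.

Let $j_1,j_2,\dots$ list every coordinate infinitely often. Start with $u$ and $\sigma$ empty. At stage $s$ take two steps.

1. Lengthen $u$ by at least one term, so that each of the first $s$ functions in the enumeration varies by at most $1/s$ on $X(u,\sigma)$. It suffices to follow a common point of continuity far enough.
2. If $j_s$ is unassigned, and assigning it some bit raises $W$ by at least $1/j_s$, make such an assignment.

Let $\sigma_s$ and $W_s$ be the pattern and the value of $W$ after stage $s$. The sets $X(u,\sigma)$ shrink to a single sequence $x$, and $W_s$ increases to a limit $W_\infty\le1$. The reciprocals of the assigned coordinates sum to at most 1. Hence infinitely many coordinates are never assigned.

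Let $E$ be the event that $g_t(\theta,x)$ converges to a cluster point of $(x_n)$, and suppose $\Pr(E)=\alpha>0$. Choose a never assigned coordinate $j$ with $1/j<\alpha/4$, and a stage $s$ with $W_s>W_\infty-\alpha/8$. Choose a bit $b$ such that, with probability at least $\alpha/2$, $E$ occurs and coordinate $j$ of the limit differs from $b$. Let $\tau$ extend $\sigma_s$ by assigning $b$ to $j$.

Every cluster point of $(x_n)$ agrees with $\sigma_s$, so $E$ is disjoint from $F_{\sigma_s}(x)$. Therefore
$$\phi_\tau(x)\ge\phi_{\sigma_s}(x)+\alpha/2\ge W_s+\alpha/2>W_\infty+3\alpha/8 .$$
Thus $\psi_{\tau,n}(x)>W_\infty+3\alpha/8$ for some $n$. At every sufficiently late stage, step 1 ensures that $\psi_{\tau,n}>W_\infty+\alpha/4$ throughout the current set. The current pattern extends $\sigma_s$, so assigning $b$ to $j$ would raise $W$ by at least $\alpha/4>1/j$. Step 2 would then eventually assign $j$, a contradiction. □

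Embed $Z$ homeomorphically in $(0,1)$ by $e(\zeta)=\frac14+\sum_j\zeta_j3^{-j}$. Take $\nu$ from Lemma 2 with $A_n=e(Z_n)$. Fix $\eta$. For $x\in\prod_nZ_n$ put $a_n=e(x_n)$, and generate the outcomes by (2) with $y=y(a)$. Let $e(g_t)$ be the point of $e(Z)$ nearest to $r_t$, the smaller one in case of a tie. Each $g_t$ depends on finitely many terms of $x$.

If the forecaster passes $R_\infty$, then $r_t$ converges to a cluster point of $(p_t)$. If she also passes $C_\nu$, then by Lemma 2 this limit is almost surely a cluster point of $(e(x_n))$. In that case $g_t$ converges to a cluster point of $(x_n)$. For the $x$ given by Lemma 3, she therefore fails with probability 1 under $\mu^{y(a)}$. The same holds under each of the uncountably many distributions that are absolutely continuous with respect to $\mu^{y(a)}$. □

Part (a) has a consequence that does not mention probability forecasts at all. A *selection rule* decides from $\omega^{t-1}$ whether to select period $t$. It *succeeds* at $\omega$ if it selects infinitely many periods and the frequency of ones on them converges, to any limit.

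**Corollary 1** *For every $\mu$, some selection rule succeeds with $\mu$-probability 1. For every randomized selection rule and every $\delta>0$, there is a realization at which it succeeds with probability less than $\delta$.*

*Proof* For the first claim, select the tested periods of the point-test strategy in Proposition 1. (The claim also follows from the subsequence theorem of Komlós 1967.)

For the second, let $r_t$ be the frequency of ones in the periods selected before $t$, or $1/2$ if there are none. Let $p_t=r_t$ when $t$ is selected. Otherwise let $p_t$ be an endpoint of $[0,1]$ farthest from $r_t$. The tested periods are the selected ones together with at most finitely many others. Whenever the rule succeeds, this strategy passes $R_\infty$. Now apply $V(R_\infty)=0$. □

## 4 Concluding remarks

The two values of the interval test differ because calibration constrains only averages. A forecaster facing both dry and wet spells can pool them by rule (3), and so be calibrated at a probability that never occurs. She need only find a point between recurrent probabilities, which is the segment game. Cross-calibration detects the pooling and forces her to find a recurrent probability itself, which is the subset game. The values are asymptotic to $2\ln2/\ln m$ and $1/\ln m$. So, for large $m$, all the prequential tests that pass the truth can improve on plain calibration only by a factor of about $1.39$.

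What the tests certify is knowledge of the long run. Lemmas 1(b) and 3 allow each guess to depend on any finite part of $x$. Our upper bounds therefore still hold, over processes with independent outcomes, if the forecaster is told every morning the true probabilities up to some predetermined finite horizon. A tester who values such short-run knowledge should not use these tests. Like the original reference calibration test, they also give a verdict only at infinity.

Finally, we have considered only binary outcomes. With more outcomes, pooling reaches the convex hull of the recurrent probabilities, and the natural analogue of the segment game involves nested convex sets. The weights in Lemma 1 rely on the order of the line, and we do not know the exact value in higher dimensions.
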